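# Many-Body Quantum Control at the Boundary: on quantum graphs, every bounded non-additive pair interaction is universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical spinless bosons or fermions move on a compact connected metric graph in a bounded potential, and interact through a bounded pair potential $W$. Only the vertex conditions vary in time. For $N\ge2$, we prove that arbitrary unitary operators on the sectors with $1,\dots,N$ particles can be simultaneously approximated, in the strong topology, if and only if $W$ is not of the form $w(x)+w(y)$. On an interval, one smooth and arbitrarily small Robin coefficient at one end suffices. On graphs without loops or multiple edges, the strengths and phases of quasi-$\delta$-type conditions suffice. On general graphs we use local Robin-type conditions. No genericity is assumed, and no bound on the control time is obtained.

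## 1 Introduction

Identical particles on a compact connected graph, with a bounded pair interaction, will be shown to be approximately controllable through their boundary conditions exactly when the interaction is not a sum of one-particle potentials.

Quantum control at the boundary (QCB) steers a system by changing the self-adjoint boundary conditions of its Hamiltonian, leaving the interior untouched. Balmaseda [1] studied it for one particle on a metric graph, or quantum circuit, and proposed quantum computation as an application. Scalable computation needs several particles and gates that entangle them. A vertex condition acts on each particle separately, and on all of them in the same way. The entanglement must therefore come from an interaction that the controller cannot modify or switch off. We ask whether that is enough.

The controllability theorems of QCB that we know of concern a single particle. Balmaseda, Lonigro and Pérez-Pardo treated graph-like manifolds [2] and a box with a point interaction of variable strength [3]. Duca [10] studied one particle on a graph under an external field. Ibort, Marmo and Pérez-Pardo [11] showed that boundary conditions can generate entanglement. Spectral criteria such as that of Chambrion et al. [8] require non-resonance conditions, which are out of reach for a prescribed many-body Hamiltonian.

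More is known for discrete systems. Childs, Gosset and Webb [9] proved computational universality of multiparticle quantum walks, with the graph tailored to the computation. Oszmaniec and Zimborás [14] determined which extra gates make linear optics on finitely many modes universal. Burgarth and Giovannetti [6] control a finite system from one of its parts by moving its state into an auxiliary memory. We adapt the last two ideas.

Our main result, Theorem 6.2, covers bosons and fermions, any number of particles, any bounded external potential and any bounded pair interaction. It applies to three kinds of smooth controls:

- a single, arbitrarily small Robin coefficient at one end of an interval;
- the strengths and phases of quasi-$\delta$-type conditions, on a connected graph without loops or multiple edges;
- local Robin-type conditions, on any connected graph.

In the last two cases the size of the controls is not restricted. In each case, either the particles do not interact, or every number-preserving unitary can be strongly approximated. To our knowledge this is the first controllability theorem for interacting particles in the continuum that uses only boundary conditions.

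Distributed fields can implement one-particle operations almost instantly [4], so that a bounded interaction has no time to interfere. Boundary conditions cannot. If $\Phi$ is smooth and supported away from the vertices, then $|\frac{d}{dt}\langle\Phi,\Psi(t)\rangle|$ has a bound that does not depend on the control. There is also no auxiliary memory.

We find a memory inside the system, in bands of very high modes of one wire. An oscillating boundary coefficient performs linear optics on these modes and couples them to the boundary value of the low-energy wave function. Most of the interaction averages out for fast particles. When two speeds have a suitable rational ratio, however, a prescribed Fourier coefficient of $W$ survives, and it gives an entangling gate. Unique continuation then extends control from the memory to the whole circuit.

Section 2 fixes the notation and proves a lemma on groups of unitaries. Section 3 describes the control systems. Section 4 constructs their evolution and isolates a wire inside a circuit. Section 5 derives the high-frequency dynamics, and Section 6 proves controllability.

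## 2 Preliminaries

### 2.1 Identical particles

Fix $N\ge1$ and one of the two statistics. For a separable Hilbert space $\mathfrak h$, let $\mathfrak h^{[n]}$ be its symmetric (bosons) or antisymmetric (fermions) $n$-th tensor power, and put
$$\mathcal F(\mathfrak h)=\bigoplus_{n=1}^N\mathfrak h^{[n]}.$$
On $\mathfrak h^{[n]}$ we write $\Gamma(A)=A^{\otimes n}$, and $d\Gamma(A)$ for the sum of the $n$ copies of $A$. Inner products are antilinear in the first argument, and $H[\Phi,\Psi]$ is the form of a semibounded operator $H$.

Let $\mathfrak h=L^2(X)$, with $X$ a finite union of bounded intervals. A real $V\in L^\infty(X)$ and a real symmetric $W\in L^\infty(X\times X)$ define the bounded multiplication operator
$$\mathcal V=\sum_iV(x_i)+\sum_{i<j}W(x_i,x_j)\qquad\text{on }\mathcal F(\mathfrak h).$$

**Definition 2.1.** $W$ is *additive* on $X'\subset X$ if there is $w\in L^\infty(X')$ such that $W(x,y)=w(x)+w(y)$ almost everywhere on $X'\times X'$.

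The function $w$ is then unique. We will also need unique continuation.

**Theorem 2.2** ([15, Thm. XIII.63]). *Let $O\subset\mathbb R^m$ be open and connected, and let $\Psi\in H^2_{\rm loc}(O)$ satisfy $|\Delta\Psi|\le C|\Psi|$ almost everywhere. If $\Psi$ vanishes on a nonempty open subset of $O$, then $\Psi=0$.*

By elliptic regularity, this applies to $L^2$ distributional solutions of Schrödinger equations with bounded potentials.

### 2.2 Controllability notions

**Definition 2.3.** A control system on $\mathcal F(\mathfrak h)$ is *universal* if every unitary $A_1\oplus\dots\oplus A_N$ is a strong limit of propagators of admissible controls. It is *approximately controllable* on $\mathfrak h^{[n]}$ if the states reachable from any unit vector are dense in the unit sphere of $\mathfrak h^{[n]}$.

Universality implies approximate controllability in every sector.

A *closed group* will mean a strongly closed subgroup $\mathcal G$ of the unitary group of a separable Hilbert space. Let $\mathfrak L(\mathcal G)$ be the set of bounded self-adjoint operators $B$ such that $e^{itB}\in\mathcal G$ for all $t\in\mathbb R$. We use two standard facts.

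- **(L1)** $\mathfrak L(\mathcal G)$ is a real vector space. It is closed under $i[\cdot,\cdot]$, conjugation by $\mathcal G$, and bounded strong limits. This follows from the product and commutator formulas; see [12, Prop. 2.4].
- **(L2)** Let $H$ be self-adjoint and $B$ bounded and self-adjoint. If $e^{itH}$ and $e^{it(H+B)}$ lie in $\mathcal G$ for all $t$, then $B\in\mathfrak L(\mathcal G)$. This is Trotter's formula [15, Thm. VIII.31] for $H+B$ and $-H$.

The complex span $\mathfrak L_{\mathbb C}(\mathcal G)$ is a norm-closed Lie algebra, stable under adjoints, whose self-adjoint part is $\mathfrak L(\mathcal G)$.

**Lemma 2.4.** *Suppose that $\mathfrak L(\mathcal G)$ contains a rank-one projection $\Pi=|r\rangle\langle r|$. Then there is a closed subspace $\mathcal K\ni r$ such that:*

*(i) $\mathcal G$ contains every unitary that is the identity on $\mathcal K^\perp$;*

*(ii) $\mathcal K$ is invariant under every strongly continuous one-parameter subgroup of $\mathcal G$.*

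*Proof.* Let $\mathcal K=\{\xi:|\xi\rangle\langle r|\in\mathfrak L_{\mathbb C}\}$. For $\xi,\eta\in\mathcal K$,
$$|\xi\rangle\langle\eta|=\big[\,|\xi\rangle\langle r|,\ |r\rangle\langle\eta|\,\big]+\langle\eta,\xi\rangle\Pi\in\mathfrak L_{\mathbb C}.$$
By strong limits, $\mathfrak L$ contains all bounded self-adjoint operators on $\mathcal K$, extended by zero. Exponentiating gives (i).

For $B\in\mathfrak L_{\mathbb C}$ we have $2(1-\Pi)B\Pi=[B,\Pi]+[[B,\Pi],\Pi]\in\mathfrak L_{\mathbb C}$. Take $B=|g\xi\rangle\langle gr|$, with $g\in\mathcal G$ and $\xi\in\mathcal K$. This gives $g\xi\in\mathcal K$ whenever $\langle gr,r\rangle\ne0$. Along a one-parameter subgroup that condition holds for small times, and (ii) follows by iteration. ∎

## 3 Quantum circuits and quantum wires

### 3.1 Vertex conditions

Let $G$ be a connected metric graph with finitely many edges, all of finite length. Let $\mathfrak h=L^2(G)$, and fix $V$ and $W$ as in Section 2.1. We denote by $\partial\psi_e(v)$ the derivative at the vertex $v$ in the direction pointing into the edge $e$. The one-particle operator is $-d^2/dx^2$ with one of the following families of conditions.

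**(I) Single wire.** Here $G=[0,\ell]$, a number $\varepsilon>0$ is given, and
$$\psi'(0)=u(t)\psi(0),\qquad\psi'(\ell)=0,\qquad|u(t)|\le\varepsilon.$$

**(II) Quasi-$\delta$-type conditions.** Here $G$ has no loops or multiple edges. The controls are real strengths $\alpha_v(t)$ and real phases $\chi_e(t)$, one for each edge. The function $\varphi=(e^{i\chi_e}\psi_e)_e$ must be continuous on $G$ and satisfy
$$\sum_{e\ni v}\partial\varphi_e(v)=\alpha_v\varphi(v).\tag{3.1}$$
These are the conditions of [1], with edge-constant phases and $\alpha_v=\deg v\,\tan(\delta_v/2)$. As in [1], we take $\varphi$ as the unknown. With $E_e=-\chi_e'$, its Hamiltonian has the quadratic form
$$\int_G|\varphi'|^2+\sum_v\alpha_v|\varphi(v)|^2+\sum_eE_e\int_e|\varphi|^2$$
on the continuous, edgewise $H^1$ functions. The change of unknown commutes with $\mathcal V$.

**(III) Robin-type conditions.** Here $G$ is arbitrary. The vectors of boundary values and derivatives at $v$ satisfy $\partial\psi(v)=\Lambda_v(t)\psi(v)$, where $\Lambda_v$ is a real symmetric matrix. The quadratic form is
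$$\int_G|\psi'|^2+\sum_v\langle\psi(v),\Lambda_v\psi(v)\rangle\qquad\text{on }\bigoplus_eH^1(e).$$

We write $u$ for the vector of real parameters, so that $u=(\alpha,E)$ in (II) and $u=\Lambda$ in (III). If $h(u)$ is the one-particle operator, the Hamiltonian is
$$H(u)=d\Gamma(h(u))+\mathcal V.$$
It has compact resolvent. Its form is affine in $u$, and the coefficients of $u$ are infinitesimally form-bounded with respect to $H(0)$.

**Definition 3.1.** A control is *admissible* if it is smooth and compactly supported in some interval $(0,T)$, satisfies $|u|\le\varepsilon$ in case (I), and satisfies $\int_0^TE_e\,dt\in2\pi\mathbb Z$ for every $e$ in case (II).

In (II) we take $\chi(0)=0$. The circuit then starts and ends with Kirchhoff conditions, and $\varphi=\psi$ at both times.

### 3.2 Quantum wires

A *path* is a sequence of distinct oriented edges, each starting where the previous one ends. We identify it with an interval. By a *wire* we mean $G$ itself in (I), a path without repeated vertices in (II), and any path in (III). Two adjacent edges always form a wire.

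**Lemma 3.2.** *If $W$ is not additive on $G$, then it is not additive on some wire.*

*Proof.* Given two distinct edges, join their sets of endpoints using as few edges as possible. Adding the two given edges produces a path. By minimality, it has no repeated vertex when $G$ has no loops or multiple edges. Hence any two edges lie on a common wire.

Suppose that $W$ is additive on every wire $P$, with function $w_P$. The restriction of $w_P$ to an edge $e$ is determined by $W|_{e\times e}$, so the $w_P$ are restrictions of a single function $w$. Then $W(x,y)=w(x)+w(y)$ on every product of two edges. ∎

## 4 Time evolution

### 4.1 Existence and stability

The next lemma belongs to the theory of Hamiltonians with constant form domain [13, 3]. We prove the version that we need. It uses only semiboundedness and the form bounds of Section 3.1. Let $\mathcal Q$ be the form domain, with norm $\|\cdot\|_+$.

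**Lemma 4.1.** *For a piecewise $C^1$ control $u$ on $[0,T]$ and $\Psi_0\in\mathcal Q$, the equation $i\dot\Psi=H(u(t))\Psi$ has a unique weak solution that starts at $\Psi_0$ and is bounded in $\mathcal Q$. These solutions define unitary operators $\mathcal U_u(t)$. If $u$ and $\tilde u$ have supremum norm and total variation at most $\rho$, then*
$$\|(\mathcal U_u(t)-\mathcal U_{\tilde u}(t))\Psi_0\|^2\le C_\rho\|u-\tilde u\|_{L^1}\|\Psi_0\|_+^2.\tag{4.1}$$

*Proof.* For a suitable $C$, the energies $H(u)[\Psi,\Psi]+C\|\Psi\|^2$ with $|u|\le\rho$ are uniformly equivalent to $\|\Psi\|_+^2$. For a step control, the energy is constant between jumps. At a jump $\Delta u$ it grows by a factor of at most $1+C_\rho|\Delta u|$. Thus $\|\Psi(t)\|_+\le C_\rho\|\Psi_0\|_+$.

Solutions bounded in $\mathcal Q$ are Lipschitz with values in its dual. Any two of them therefore satisfy
$$\tfrac{d}{dt}\langle\Psi,\tilde\Psi\rangle=i\,(H(u)-H(\tilde u))[\Psi,\tilde\Psi].$$
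This gives uniqueness, and it gives (4.1) for step controls. Approximate a piecewise $C^1$ control by step controls with the same bounds. The solutions converge by (4.1), and the equation and both estimates pass to the limit. Solving backwards shows that the resulting isometry is unitary. ∎

For each of the three systems, let $\mathcal G$ be the closed group generated by the operators $e^{-itH(u)}$, with $t>0$ and $u$ constant. We require $|u|\le\varepsilon$ in (I) and $tE_e\in2\pi\mathbb Z$ in (II).

**Corollary 4.2.** *Every element of $\mathcal G$ is a strong limit of propagators of admissible controls.*

*Proof.* The unitary limits form a closed semigroup. It contains each generator $g$ by (4.1), because a constant control can be smoothed with bounded variation while keeping the constraints of Definition 3.1. Since $g$ has an orthonormal basis of eigenvectors, simultaneous Diophantine approximation gives integers $m_j\to\infty$ with $g^{m_j}\to1$ strongly. Hence the semigroup also contains $g^{-1}$. ∎

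This use of recurrence is standard; see [5, 12].

### 4.2 Isolating a wire

Let $P$ be a wire, and let $Y$ be the union of the other edges. Let $h_P(u)$, $u\in\mathbb R$, be the operator of system (I) on the interval $P$. On $Y$ define a Laplacian $h_Y$ as follows:

- in (II), it has Dirichlet conditions at the vertices of $P$ and Kirchhoff conditions at the others;
- in (III), it has Neumann conditions at both ends of every edge.

Put
$$H_P(u)=d\Gamma(h_P(u)\oplus h_Y)+\mathcal V.$$
In (II) and (III), fix any $\varepsilon>0$.

**Proposition 4.3.** *For every wire $P$, every $t\in\mathbb R$ and $|u|\le\varepsilon$, we have $e^{-itH_P(u)}\in\mathcal G$.*

*Proof.* There is nothing to prove in (I). In the other cases we construct one-particle Hamiltonians $h_\kappa$ of the system such that, along a sequence $\kappa\to\infty$,
$$e^{it\rho_\kappa1_Y}e^{-ith_\kappa}\longrightarrow e^{-it(h_P(u)\oplus h_Y)}\tag{4.2}$$
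strongly and locally uniformly in $t$. Here $\rho_\kappa=\kappa^2$ in (II) and $\rho_\kappa=0$ in (III).

This suffices. Indeed, $\Gamma(e^{it\rho_\kappa1_Y})$ commutes with $\mathcal V$, so dominated convergence in the Dyson series for $\mathcal V$ gives
$$\Gamma(e^{it\rho_\kappa1_Y})\,e^{-it(d\Gamma(h_\kappa)+\mathcal V)}\longrightarrow e^{-itH_P(u)}$$
in the same sense. In (II), we evaluate this at times $t_\kappa\in2\pi\kappa^{-2}\mathbb Z$ tending to $t$.

*Case (III).* Choose the matrices $\Lambda_v$ so that the vertex term of the form is $u$ times $|\psi|^2$ at the start of $P$, plus $\kappa$ times the sum of the squared moduli of the jumps between consecutive edges of $P$. These forms increase to the form of $h_P(u)\oplus h_Y$. Monotone convergence of forms [15, Thms. S.14 and VIII.21] gives (4.2).

*Case (II).* Let $v_0$ be the first vertex of $P$, and let $d_v$ be the number of edges of $Y$ at $v$. Set $E_e=\kappa^2$ on $Y$ and $E_e=0$ on $P$. Set
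$$\alpha_v=-d_v\kappa+u\,\delta_{v,v_0}\quad(v\in P),\qquad\alpha_v=0\quad(v\notin P).$$
Fix a smooth cutoff $\zeta$ that equals $1$ near $0$ and is supported within half the length of the shortest edge. We turn the eigenfunctions of $h_P(u)$ and $h_Y$ into approximate eigenfunctions of $h_\kappa$.

Let $h_P(u)\varphi=\lambda\varphi$. Extend $\varphi$ into each edge of $Y$ at $v\in P$ by $\varphi(v)\zeta(x)e^{-\kappa x}$, where $x$ is the distance from $v$. The extension $\varphi_\kappa$ satisfies (3.1) exactly, and
$$\|\varphi_\kappa-\varphi\|+\|(h_\kappa-\lambda)\varphi_\kappa\|=O(\kappa^{-1/2}).$$

Now let $h_Y\varphi=\lambda\varphi$. Given numbers $(c_v)_{v\in P}$, let $\eta$ solve $-\eta''=\kappa^2\eta$ on each edge of $P$, with vertex values $c_v$. Extend it into the edges of $Y$ at $v$ by $c_v\zeta(x)$. Then $\varphi_\kappa=\varphi+\eta$ satisfies (3.1) if and only if
$$\kappa(L(\kappa)c)_v-u\,\delta_{v,v_0}c_v=-\sum_{e\ni v,\ e\subset Y}\partial\varphi_e(v)\qquad(v\in P),\tag{4.3}$$
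where
$$(L(\kappa)c)_v=d_vc_v+\sum_{v'}\frac{c_{v'}-c_v\cos\kappa\ell_{vv'}}{\sin\kappa\ell_{vv'}}.$$
The sum is over the neighbours $v'$ of $v$ along $P$, and $\ell_{vv'}$ is the length of the edge between them.

As $\kappa\to+i\infty$, $L(\kappa)$ tends to the invertible diagonal matrix with entries $d_v+i\deg_Pv$. Its meromorphic determinant is therefore not identically zero. Choose $\kappa_0>0$ at which all the sines are nonzero and $L$ is invertible. By Diophantine approximation there is a sequence $\kappa\to\infty$ with $e^{i\kappa\ell_e}\to e^{i\kappa_0\ell_e}$ for every edge. Along it, (4.3) has a solution $c=O(1/\kappa)$, and
$$\|\varphi_\kappa-\varphi\|+\|(h_\kappa-\kappa^2-\lambda)\varphi_\kappa\|=O(1/\kappa).$$

For any self-adjoint $h$ we have $\|(e^{-ith}-e^{-it\lambda})\xi\|\le|t|\,\|(h-\lambda)\xi\|$. The two estimates therefore prove (4.2) on an orthonormal basis, and hence everywhere. ∎

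## 5 High-frequency dynamics on a wire

Fix a wire. After rescaling space and time, it is $I=(0,\pi)$. In this section $h(u)$ denotes $h_I(u)\oplus h_Y$, acting on $\mathfrak h=L^2(X)$ with $X=I\sqcup Y$. The eigenfunctions of $h_I(0)$ are
$$\phi_0=\pi^{-1/2},\qquad\phi_q=(2/\pi)^{1/2}\cos qx\quad(q\ge1),$$
and its spectrum is the set of squares $\mathcal S=\{q^2:q=0,1,\dots\}$.

### 5.1 The extended system

Fix integers $k,l\ge1$, to be chosen in Section 6. All limits are taken as the integer $\nu$ tends to infinity.

**Lemma 5.1.** *For each $\nu$ there is a multiple $p\ge\nu^3$ of $\nu$ such that the numbers*
$$2mp\quad(1\le m\le\nu),\qquad2p^2+2mp\quad(|m|\le\nu),$$
*with $m$ an integer, are all at distance at least $\nu^3$ from $\mathcal S$.*

*Proof.* It suffices to show that each condition fails for a set of integers $p$ of density zero. A condition of the first kind fails for $O(\sqrt R)$ integers $p\le R$. For the second kind, the sequence
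$$\sqrt{2p^2+2mp}=\sqrt2\,p+m/\sqrt2+o(1)$$
is equidistributed modulo one, whereas failure places it within $O(1/p)$ of an integer. ∎

We use three *bands*, labelled by $\mu\in\{k,l,*\}$. If $k=l$ there are only two. Their carrier wave numbers are
$$p_k=k\nu,\qquad p_l=l\nu,\qquad p_*=p.$$
Attach to each band a circle $\mathbb T_\mu=\mathbb R/2\pi\mathbb Z$, with *modes* $r_{(\mu,j)}(x)=(2\pi)^{-1/2}e^{ijx}$, $j\in\mathbb Z$. Define
$$\mathfrak r=\bigoplus_\mu L^2(\mathbb T_\mu),\qquad\hat{\mathfrak h}=\mathfrak h\oplus\mathfrak r,\qquad\hat h=h(0)\oplus(-d^2/dx^2).$$
The space $\mathfrak r$ is the memory.

Let $J_\nu:\hat{\mathfrak h}\to\mathfrak h$ be the identity on $\mathfrak h$, and for $\xi\in L^2(\mathbb T_\mu)$ put
$$(J_\nu\xi)(x)=e^{ip_\mu x}\xi(x)+e^{-ip_\mu x}\xi(-x),\qquad x\in I.$$
Then $\|J_\nu\|\le3$, and $J_\nu r_{(\mu,j)}=\phi_{p_\mu+j}$ for large $\nu$.

Extend $V$ and $W$ to the circles through the folding map $x\mapsto|x|$, $x\in(-\pi,\pi)$. Call the resulting many-body potential $\hat{\mathcal V}$. With $\mathbf J_\nu=\Gamma(J_\nu)$, the formula for $J_\nu$ gives the exact identity
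$$\mathcal V\,\mathbf J_\nu=\mathbf J_\nu\hat{\mathcal V}.\tag{5.1}$$

We split $\hat{\mathfrak h}$ into *channels*. Channel $0$ is $\mathfrak h$, and channel $(\mu,j)$ is $\mathbb Cr_{(\mu,j)}$. Each channel has a frequency and a boundary functional:
$$\omega_0=0,\qquad\beta_0\xi=\xi|_I(0),$$
$$\omega_{(\mu,j)}=p_\mu^2+2p_\mu j,\qquad\beta_{(\mu,j)}\xi=(2/\pi)^{1/2}\langle r_{(\mu,j)},\xi\rangle.$$
Note that $(p_\mu+j)^2=\omega_{(\mu,j)}+j^2$, and that $|\omega_c-\omega_{c'}|\to\infty$ for distinct channels. Let $D_\nu(t)$ be multiplication by $e^{-i\omega_ct}$ on channel $c$. All the frequencies are multiples of $\nu$, so
$$D_\nu(t)=1\qquad\text{for }t\in(2\pi/\nu)\mathbb Z.\tag{5.2}$$

Choose a channel $a=(*,j_a)$, a channel $b$ outside the band $*$, and $f\in\mathbb C$ with $|f|\le\varepsilon/2$. We drive the wire with
$$u_\nu(t)=fe^{-i\Omega t}+\bar fe^{i\Omega t},\qquad\Omega=\omega_a-\omega_b.$$

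**Lemma 5.2.** *For each fixed channel $c$, $\operatorname{dist}(\omega_c+\Omega,\mathcal S)\to\infty$ unless $c=b$, and $\operatorname{dist}(\omega_c-\Omega,\mathcal S)\to\infty$ unless $c=a$.*

*Proof.* Frequencies outside the band $*$ are $O(\nu^2)$. If $c$ is outside that band, then $\omega_c-\Omega\to-\infty$ and
$$\omega_c+\Omega=(p+j_a)^2-j_a^2+(\omega_c-\omega_b).$$
For $c\ne b$, the last term tends to infinity in modulus but is $O(\nu^2)$. The gaps of $\mathcal S$ next to $(p+j_a)^2$ exceed $\nu^3$ for large $\nu$, which proves the claim in this case.

If $c=(*,j)$, then
$$\omega_c+\Omega=2p^2+2(j+j_a)p+O(\nu^2),\qquad\omega_c-\Omega=2(j-j_a)p+O(\nu^2).$$
Lemma 5.1 applies to the first number, and to the second if $j>j_a$. If $j<j_a$, the second tends to $-\infty$. ∎

### 5.2 One particle

Let $\hat h_f$ be the self-adjoint operator with quadratic form
$$\hat h[\xi,\xi]+2\operatorname{Re}\big(f\,\overline{\beta_a\xi}\,\beta_b\xi\big).$$
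The added term is infinitesimally form-bounded. The dependence on $a$ and $b$ is left implicit. Let $U_\nu(t)$ be the propagator of $h(u_\nu(t))$.

**Proposition 5.3.** *For every $\xi\in\hat{\mathfrak h}$ and $T>0$,*
$$\sup_{0\le t\le T}\big\|U_\nu(t)J_\nu\xi-J_\nu D_\nu(t)e^{-it\hat h_f}\xi\big\|\longrightarrow0.$$

This is a rotating wave approximation (compare [7]) in which the time stays fixed and the resonant modes go to infinity. The proof uses the Volterra equation for the boundary value, a familiar tool for time-dependent point interactions [16].

*Proof.* The two sides agree on $L^2(Y)$. By density and uniform boundedness, we may take $\xi$ to be one of the basis vectors $\phi_q$, $r_c$. Put
$$\psi^\nu=U_\nu J_\nu\xi,\qquad\hat\psi=e^{-it\hat h_f}\xi,\qquad y^\nu(t)=\psi^\nu(t,0),\qquad y_c=\beta_c\hat\psi.$$
The boundary values are bounded functions, since each solution is bounded in its form domain. At most three of the $y_c$ are nonzero.

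*Step 1: the kernel.* Let $\mathcal S'\subset\mathcal S$, and let $z\in\mathbb C$ satisfy $d=\operatorname{dist}(z,\mathcal S')\ge1$. If $q_0^2$ is a square nearest to $z$, then $2|z-q^2|\ge|q^2-q_0^2|\ge(q-q_0)^2$. Hence
$$\sum_{q^2\in\mathcal S'}\frac1{|z-q^2|}\le\sum_{m\in\mathbb Z}\min\Big(\frac1d,\frac2{m^2}\Big)\le Cd^{-1/2}.\tag{5.3}$$

On $L^2((0,T),e^{-2\sigma t}dt)$, with $\sigma\ge1$, define
$$(K_\lambda g)(t)=-i\int_0^te^{-i\lambda(t-s)}g(s)\,ds,\qquad M=\sum_q\phi_q(0)^2K_{q^2}.$$
The operator $K_\lambda$ is the restriction to $(0,T)$ of the Fourier–Laplace multiplier $(z-\lambda)^{-1}$ on the line $\operatorname{Im}z=\sigma$. By (5.3), the series converges strongly and $\|M\|\le C\sigma^{-1/2}$. Fix $\sigma$ so that $\varepsilon\|M\|\le1/2$.

The operator $M^\omega=e^{i\omega t}Me^{-i\omega t}$ has multiplier $\sum_q\phi_q(0)^2(z+\omega-q^2)^{-1}$. By (5.3) and dominated convergence, we have the strong limits
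$$M^\omega\to0\quad\text{if }\operatorname{dist}(\omega,\mathcal S)\to\infty,\qquad M^{\omega_c}\to M_c,\tag{5.4}$$
where $M_0=M$ and $M_{(\mu,j)}=\frac2\pi K_{j^2}$. For the last limit, apply (5.3) with the square $(p_\mu+j)^2$ removed.

*Step 2: the boundary values.* Testing the equation with $\phi_q$ gives
$$\langle\phi_q,\psi^\nu(t)\rangle=e^{-iq^2t}\langle\phi_q,J_\nu\xi\rangle+\phi_q(0)K_{q^2}(u_\nu y^\nu)(t).\tag{5.5}$$
The cosine series of an $H^1$ function converges at $0$, so we may multiply by $\phi_q(0)$ and sum. The same argument applies to $\hat\psi$. For large $\nu$ we obtain
$$y^\nu=\sum_ce^{-i\omega_ct}y_c^0+M(u_\nu y^\nu),\qquad y_c=y_c^0+M_cF_c.\tag{5.6}$$
Here $y_c^0=\beta_ce^{-it\hat h}\xi$, $F_a=fy_b$, $F_b=\bar fy_a$, and $F_c=0$ for the other channels.

Let $\tilde y^\nu=\sum_ce^{-i\omega_ct}y_c$. By Lemma 5.2,
$$u_\nu\tilde y^\nu=e^{-i\omega_at}F_a+e^{-i\omega_bt}F_b+\sum_me^{-i\omega'_mt}g_m,\tag{5.7}$$
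where the last sum is finite, the $g_m$ do not depend on $\nu$, and $\operatorname{dist}(\omega'_m,\mathcal S)\to\infty$. By (5.4), $\tilde y^\nu$ satisfies the first equation of (5.6) up to an error tending to zero. Since $\|Mu_\nu\|\le1/2$, it follows that $y^\nu-\tilde y^\nu\to0$ in $L^2(0,T)$.

*Step 3: the states.* Let $\eta$ be one of the basis vectors, lying in channel $c$, with $\hat h\eta=\lambda\eta$. Insert Step 2 and (5.7) into (5.5). The Riemann–Lebesgue lemma gives, uniformly on $[0,T]$,
$$e^{i\omega_ct}\langle J_\nu\eta,\psi^\nu(t)\rangle\longrightarrow e^{-i\lambda t}\langle\eta,\xi\rangle+(\beta_c\eta)K_\lambda F_c(t)=\langle\eta,\hat\psi(t)\rangle.$$
The curve $\hat\psi([0,T])$ is compact, so finitely many basis vectors carry all but an arbitrarily small part of its norm. Their images under $J_\nu$ are orthonormal for large $\nu$. Both $\psi^\nu(t)$ and $\hat\psi(t)$ have norm one, so the remaining part of $\psi^\nu(t)$ is small too. ∎

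### 5.3 Interacting particles

For $\theta=(\theta_1,\theta_2)\in\mathbb T^2$, let $\tau_\theta$ fix $X$, rotate $\mathbb T_\mu$ by $\mu\theta_1$ for $\mu\in\{k,l\}$, and rotate $\mathbb T_*$ by $\theta_2$. Let $\hat{\mathcal V}_\theta$ be the potential $\hat{\mathcal V}$ with $\tau_\theta$ applied to every particle. With $\mathbf D_\nu=\Gamma(D_\nu)$,
$$\mathbf D_\nu(t)^*\,\hat{\mathcal V}\,\mathbf D_\nu(t)=\hat{\mathcal V}_{(2\nu t,\,2pt)}.\tag{5.8}$$
Let $\overline{\mathcal V}$ be the mean of $\hat{\mathcal V}_\theta$ over $\mathbb T^2$. It consists of a bounded one-body potential and the pair potential
$$\overline W(x,y)=\frac1{4\pi^2}\int_{\mathbb T^2}W(\tau_\theta x,\tau_\theta y)\,d\theta.$$
Put $\hat H_f=d\Gamma(\hat h_f)+\overline{\mathcal V}$, and let $\mathcal U_\nu(t)$ be the propagator of $H_I(u_\nu(t))$.

**Proposition 5.4.** *For every $\Psi\in\mathcal F(\hat{\mathfrak h})$ and $T>0$,*
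$$\sup_{0\le t\le T}\big\|\mathcal U_\nu(t)\mathbf J_\nu\Psi-\mathbf J_\nu\mathbf D_\nu(t)e^{-it\hat H_f}\Psi\big\|\longrightarrow0.$$

*Proof.* Let $S_\nu=\Gamma(U_\nu)$ and $S=\Gamma(e^{-it\hat h_f})$. By Proposition 5.3,
$$S_\nu\mathbf J_\nu\Phi-\mathbf J_\nu\mathbf D_\nu S\Phi\to0,\tag{5.9}$$
uniformly for $t\in[0,T]$ and $\Phi$ in a compact set.

The unitaries $Z_\nu=S_\nu^*\mathcal U_\nu$ and $Z=S^*e^{-it\hat H_f}$ satisfy $i\dot Z_\nu=A_\nu Z_\nu$ and $i\dot Z=AZ$ strongly, where
$$A_\nu=S_\nu^*\mathcal VS_\nu,\qquad A=S^*\overline{\mathcal V}S.$$
Put $B_\nu=S^*\hat{\mathcal V}_{(2\nu t,2pt)}S$. The map $\theta\mapsto\hat{\mathcal V}_\theta$ is strongly continuous. Hence, when $\Phi$ ranges over a compact set, all the vectors $B_\nu(t)\Phi$ lie in one compact set. Using (5.9), then (5.1) and (5.8), then (5.9) again,
$$\mathcal VS_\nu\mathbf J_\nu\Phi=\mathbf J_\nu\mathbf D_\nu SB_\nu\Phi+o(1)=S_\nu\mathbf J_\nu B_\nu\Phi+o(1).$$
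Thus $(A_\nu\mathbf J_\nu-\mathbf J_\nu B_\nu)\Phi\to0$ uniformly, and
$$Z_\nu(t)^*\mathbf J_\nu Z(t)\Psi-\mathbf J_\nu\Psi=i\int_0^tZ_\nu^*\mathbf J_\nu(B_\nu-A)Z\Psi\,ds+o(1).\tag{5.10}$$

The function $(s,\theta)\mapsto S^*(\hat{\mathcal V}_\theta-\overline{\mathcal V})SZ\Psi$ is continuous and has mean zero in $\theta$. Approximate it uniformly by its Fejér sums in $\theta$. Since $|m_1\nu+m_2p|\to\infty$ for every nonzero $(m_1,m_2)\in\mathbb Z^2$, we get
$$\sup_{t\le T}\Big\|\int_0^t(B_\nu-A)Z\Psi\,ds\Big\|\to0.$$
Now integrate by parts in (5.10), using $\|\dot Z_\nu\|\le\|\mathcal V\|$. This gives $Z_\nu\mathbf J_\nu\Psi-\mathbf J_\nu Z\Psi\to0$ uniformly. Applying $S_\nu$ and (5.9) finishes the proof. ∎

## 6 Boundary driven dynamics of interacting particles

### 6.1 Gates on one wire

**Proposition 6.1.** *Let $P$ be a wire. Suppose that $N=1$, or that $W$ is not additive on $P$. Then $\mathcal G$ contains every unitary on $\mathcal F(\mathfrak h)$ that is the identity on the orthogonal complement of $L^2(P)^{[N]}$.*

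*Proof.* Identify $P$ with $I$. If $N\ge2$, expand $W|_{I\times I}$ in a double cosine series. Since $W$ is symmetric and not additive, there are $k,l\ge1$ with
$$\gamma=\frac1{\pi^2}\int_0^\pi\!\!\int_0^\pi W(x,y)\cos kx\,\cos ly\,dx\,dy\ne0.$$
Use these integers in Section 5. If $N=1$, take $k=l=1$.

*Step 1: the limit group.* Let $\hat{\mathcal G}$ be the set of unitaries $A$ on $\mathcal F(\hat{\mathfrak h})$ for which there are $g_\nu\in\mathcal G$ with $g_\nu\mathbf J_\nu-\mathbf J_\nu A\to0$ strongly. This set is a group. If $(\Phi_m)$ is an orthonormal basis, membership means that
$$\inf_{g\in\mathcal G}\sum_m2^{-m}\|(g\mathbf J_\nu-\mathbf J_\nu A)\Phi_m\|\to0.$$
These functions of $A$ are equicontinuous for the strong topology, so $\hat{\mathcal G}$ is closed.

By Proposition 4.3 and Lemma 4.1, applied to $H_I(u)$, we have $\mathcal U_\nu(t)\in\mathcal G$. Apply Proposition 5.4 at times $t_\nu\in(2\pi/\nu)\mathbb Z$ tending to $t$, and use (5.2). This shows that
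$$e^{-it\hat H_f}\in\hat{\mathcal G}$$
for all $t$ and all permitted $a$, $b$, $f$. We write $\mathfrak L=\mathfrak L(\hat{\mathcal G})$ for the rest of the proof.

*Step 2: linear optics on the memory.* Let $R_c^\dagger$ and $R_c$ be the creation and annihilation operators of the mode $r_c$, and let $N_c=R_c^\dagger R_c$. If $b\ne0$, then
$$\hat H_f-\hat H_0=\tfrac2\pi\big(fR_a^\dagger R_b+\bar fR_b^\dagger R_a\big)$$
is bounded. By (L2), $R_a^\dagger R_b\in\mathfrak L_{\mathbb C}$ for every mode $a$ of the band $*$ and every mode $b$ of another band. Adjoints and commutators give $R_c^\dagger R_d$ and $N_c-N_d$ for all distinct modes $c,d$. Since $N_d\to0$ strongly as $d$ goes to infinity, $N_c\in\mathfrak L$ as well. In particular, $\hat{\mathcal G}$ contains $\Gamma(A)$ for every unitary $A$ that acts on finitely many modes.

*Step 3: an entangling generator.* Let $N\ge2$. For large $j$, the four modes
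$$a=(l,k),\qquad b=(k,j-l),\qquad c=(l,0),\qquad d=(k,j)$$
are distinct. (In this step, $a$ and $b$ do not refer to the drive.) The operator
$$g=\exp i(\vartheta_aN_a+\vartheta_bN_b+\vartheta_cN_c+\vartheta_dN_d)\in\hat{\mathcal G}$$
commutes with $d\Gamma(\hat h)$. Applying (L2) to $\hat H_0$ and $g\hat H_0g^*$ gives $g\overline{\mathcal V}g^*-\overline{\mathcal V}\in\mathfrak L$.

Take the coefficient of $e^{i(\vartheta_a+\vartheta_b-\vartheta_c-\vartheta_d)}$ in this trigonometric polynomial. Each term of $\overline{\mathcal V}$ moves at most two particles, so the coefficient is $\gamma'R_a^\dagger R_b^\dagger R_dR_c$, where
$$\gamma'=\langle r_a\otimes r_b,\overline W\,r_c\otimes r_d\rangle\pm\langle r_a\otimes r_b,\overline W\,r_d\otimes r_c\rangle.$$
The sign is that of the statistics. The first term equals $\gamma$, because $e^{-ikx+ily}$ is invariant under $(x,y)\mapsto(x+l\theta_1,y+k\theta_1)$. The second term vanishes if $k\ne l$. If $k=l$, it is a Fourier coefficient of $\overline W$ that tends to zero as $j\to\infty$. So $\gamma'\ne0$ for large $j$.

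Conjugating by permutations of finitely many modes, we find that $R_a^\dagger R_b^\dagger R_cR_d\in\mathfrak L_{\mathbb C}$ for any four distinct modes.

*Step 4: a rank-one projection.* When all the labels are distinct, the canonical commutation or anticommutation relations give
$$\big[R_{a_1}^\dagger\cdots R_{a_n}^\dagger R_{c_1}\cdots R_{c_{n-1}}R_d,\ R_d^\dagger R_{a_{n+1}}^\dagger R_{c_n}R_{c_{n+1}}\big]=\pm R_{a_1}^\dagger\cdots R_{a_{n+1}}^\dagger R_{c_1}\cdots R_{c_{n+1}}.$$
By induction, $\mathfrak L_{\mathbb C}$ contains these monomials for $n=N$. For a set $\mathsf A$ of $N$ modes, let $r_{\mathsf A}$ be the unit vector with one particle in each of them. Since there are at most $N$ particles, the monomials with $n=N$ equal $\pm|r_{\mathsf A}\rangle\langle r_{\mathsf C}|$, with $\mathsf A$ and $\mathsf C$ disjoint.

The commutator with the adjoint is $|r_{\mathsf A}\rangle\langle r_{\mathsf A}|-|r_{\mathsf C}\rangle\langle r_{\mathsf C}|$. Sending $\mathsf C$ to infinity gives $|r_{\mathsf A}\rangle\langle r_{\mathsf A}|\in\mathfrak L$. For $N=1$, this already follows from Step 2. Let $\mathcal K$ be the subspace that Lemma 2.4 associates with $\hat{\mathcal G}$ and $r_{\mathsf A}$.

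*Step 5: from the memory to the wire.* Let
$$\mathcal H_m\cong L^2(I)^{[m]}\otimes\mathfrak r^{[N-m]},\qquad0\le m\le N,$$
be the subspace with $m$ particles in $I$ and $N-m$ in the memory. Put $\mathcal H=\bigoplus_m\mathcal H_m$ and $\mathcal K'=\mathcal K\cap\mathcal H$. Both spaces are invariant under all the $e^{-it\hat H_f}$ and all the $R_c^\dagger R_d$. In particular $\mathcal K'$ is invariant under $\sum_cN_c$, so it is the direct sum of the spaces $\mathcal K'\cap\mathcal H_m$.

We prove by induction that $\mathcal H_m\subset\mathcal K'$. This holds for $m=0$, because products of the $R_c^\dagger R_d$ take $r_{\mathsf A}$ to nonzero multiples of all occupation-number vectors.

Assume that $\mathcal H_{m-1}\subset\mathcal K'$. If $x\in I$ and $y$ lies on a circle, then $\overline W(x,y)=\pi^{-1}\int_IW(x,y')\,dy'$ does not depend on $y$. Hence, on $\mathcal H_m$,
$$\hat H_0=H'\otimes1+1\otimes H'',$$
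where $H'$ is a Neumann Schrödinger operator on $I^m$ with a bounded symmetric potential. Both $H'$ and $H''$ are semibounded with compact resolvent. If $\mathcal H_m\not\subset\mathcal K'$, there is therefore an eigenvector $\Psi\in\mathcal H_m$ of $\hat H_0$ orthogonal to $\mathcal K'$.

Now use the drive with $b=0$, $f\ne0$ and any $a$ in the band $*$. The operators $\hat H_f$ and $\hat H_0$ have the same form domain, and $\mathcal K'$ reduces both. For every $\Phi\in\mathcal H_{m-1}$ in that domain,
$$0=\hat H_f[\Phi,\Psi]-\hat H_0[\Phi,\Psi]=f\sqrt{2/\pi}\,\langle\Phi,R_a^\dagger\Xi\rangle,\qquad\Xi=\sqrt N(\beta_0\otimes1)\Psi.$$
Since $R_a^\dagger\Xi\in\mathcal H_{m-1}$, it vanishes. As $a$ goes to infinity,
$$\|R_a^\dagger\Xi\|^2=\|\Xi\|^2\pm\|R_a\Xi\|^2\to\|\Xi\|^2.$$
Thus $\Xi=0$.

Expand $\Psi=\sum_i\Psi_i\otimes\eta_i$ in an orthonormal eigenbasis of $H''$. Each nonzero $\Psi_i$ is an eigenfunction of $H'$ whose trace on the face $x_1=0$ vanishes. Its extension by zero to $(-1,\pi)\times I^{m-1}$ therefore belongs to $H^1$. By permutation symmetry, the Neumann eigenvalue equation holds against all test functions in $H^1(I^m)$, so the extension is still a weak solution. Theorem 2.2 gives $\Psi_i=0$. Hence $\Psi=0$, a contradiction.

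*Step 6: back to the physical system.* We have shown that $\mathcal H_N=L^2(I)^{[N]}\subset\mathcal K$. By Lemma 2.4, $\hat{\mathcal G}$ contains every unitary $A$ that is the identity on $\mathcal H_N^\perp$. Such an $A$ preserves $\mathcal F(\mathfrak h)$, on which $\mathbf J_\nu$ is the identity. The corresponding $g_\nu\in\mathcal G$ therefore converge strongly to $A|_{\mathcal F(\mathfrak h)}$. ∎

### 6.2 The controllability problem

**Theorem 6.2.** *Consider bosons or fermions on a compact connected metric graph $G$, with a real potential $V\in L^\infty(G)$ and a real symmetric interaction $W\in L^\infty(G\times G)$. Let the admissible controls be those of one of the systems of Section 3.1:*

- *(I) one Robin coefficient of size at most $\varepsilon$, where $G$ is an interval;*
- *(II) quasi-$\delta$-type strengths and phases, where $G$ has no loops or multiple edges;*
- *(III) local Robin-type matrices.*

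*For $N=1$ the system is universal. For $N\ge2$ the following are equivalent:*

*(a) $W$ is not additive on $G$;*

*(b) the system is universal on $\bigoplus_{n=1}^NL^2(G)^{[n]}$;*

*(c) the system is approximately controllable on $L^2(G)^{[n]}$ for some $2\le n\le N$.*

*Proof.* Assume that $N=1$ or that (a) holds. By Lemma 3.2, Proposition 6.1 applies to some wire $P$. Apply Lemma 2.4 to $\mathcal G$ and a unit vector of $L^2(P)^{[N]}$. The resulting space $\mathcal K$ is invariant under all unitaries of $L^2(P)^{[N]}$, so it contains that space.

Let $\mathcal N$ be the orthogonal complement of $\mathcal K\cap\mathfrak h^{[N]}$ in $\mathfrak h^{[N]}$. By Proposition 4.3 and Lemma 2.4, $\mathcal N$ reduces $H_{P'}(0)$ for every wire $P'$. Call a product of edges $e_1\times\dots\times e_N$ *empty* if all elements of $\mathcal N$ vanish on it. Products of edges of $P$ are empty.

Suppose that $e_1\times\dots\times e_N$ is empty, and let $e_1'$ be adjacent to $e_1$. These two edges form a wire $P'$. Since $H_{P'}(0)$ has compact resolvent, $\mathcal N$ has an orthonormal basis of its eigenvectors. Each of them solves $(-\Delta+\mathcal V-\lambda)\Psi=0$ in the open box $P'\times e_2\times\dots\times e_N$, and vanishes on an open subset of it. By Theorem 2.2, $e_1'\times e_2\times\dots\times e_N$ is empty.

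The same argument works in each coordinate. As $G$ is connected, every product of edges is empty, and $\mathcal N=0$. By Lemma 2.4,
$$1\oplus\dots\oplus1\oplus A\in\mathcal G\qquad\text{for every unitary }A\text{ on }\mathfrak h^{[N]}.\tag{6.1}$$

We finish by induction on $N$, the case $N=1$ being (6.1). Take a target $A_1\oplus\dots\oplus A_N$. By the induction hypothesis, some product $g=g_1\oplus\dots\oplus g_N$ of generators and their inverses approximates it as well as we wish in the first $N-1$ sectors. Multiplying by (6.1) with $A=A_Ng_N^{-1}$ corrects the last sector and leaves the others unchanged. So $\mathcal G$ contains the target, and Corollary 4.2 gives universality.

Clearly (b) implies (c). Finally, suppose that $W(x,y)=w(x)+w(y)$. On $\mathfrak h^{[n]}$,
$$H(u)=d\Gamma\big(h(u)+V+(n-1)w\big),$$
so every propagator has the form $U^{\otimes n}$. It preserves the largest eigenvalue of the one-particle reduced density matrix. For $n\ge2$ this is a continuous, nonconstant function on the unit sphere, so (c) fails. ∎

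### 6.3 Examples

*Example 6.1 (A gas in a wire).* Let $W(x,y)=F(x-y)$ on $[0,\ell]^2$, with $F$ real, bounded and even. If $W$ is additive, then $F''=0$ in the sense of distributions on $(-\ell,\ell)$, so $F$ is constant almost everywhere there. Every other $F$ gives a universal system with one small Robin control. This includes the soft Coulomb potential $g(1+x^2)^{-1/2}$ for every $g\ne0$. △

*Example 6.2 (A symmetric circuit).* Let $G$ be an equilateral star with at least three edges, and let $V=0$. Let $W=g\ne0$ when both particles are on the same edge, and $W=0$ otherwise. The uncontrolled Hamiltonian commutes with all permutations of the edges. The interaction is additive on each edge but not on $G$, so system (II) is universal. △

*Example 6.3 (The simple loop).* The loop and the bouquets of [1] are covered by (III). They are also covered by (II) if each loop is divided into three edges by two additional controlled vertices. △

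*Example 6.4 (Quantum gates).* Suppose that $W$ is not additive, and encode $m$ qubits by any isometry $\iota:(\mathbb C^2)^{\otimes m}\to\mathfrak h^{[N]}$. Every gate $A$ extends to a unitary of $\mathfrak h^{[N]}$. Hence, for every $\eta>0$, some admissible control satisfies $\|\mathcal U_u(T)\iota-\iota A\|<\eta$ in operator norm. △

## 7 Conclusions

For the three control systems considered here, and for bounded potentials, the only obstruction to many-body control at the boundary is the absence of interaction. Any non-additive pair interaction, however weak and however far from the vertices, allows every number-preserving gate to be approximated. On a single wire, one small real parameter at one end is enough.

Universality is meant in the sense of control theory. The proof uses recurrence and high-frequency limits, and it gives no estimate of the time or bandwidth needed for a gate. It therefore makes no claim about computational efficiency. Approximation cannot be replaced by equality, since admissible propagators preserve the form domain.

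Three cases remain open: contact interactions, control by phases alone with fixed strengths, and domains of higher dimension.
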